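# Parametric Complexity of One-Pool, Single-Quality Pooling – from Capacity Constraints to Local Optima

Claude

*Autonomous unpublished manuscript*

**Abstract** With one pool, one quality, fixed demands and no capacities, the optimal profit of the standard pooling problem is a piecewise rational function of the pool concentration. Baltean-Lugojan and Misener solve this case by visiting every piece. We measure how much of that structure survives when $m$ feed availability or pool capacity inequalities are restored. For all $m\ge0$ and $n\ge2$, we construct a network with two pool inputs, $(m+1)n+1$ outputs and $m$ limited bypass feeds whose profit function has $n^{m+1}$ profitable local maxima separated by losses. Conversely, for fixed $m$, a network with $N$ arcs and $\kappa$ distinct feed concentrations has $O(\kappa^2N^{m+1})$ monotone pieces. For fixed $m$ and any fixed bound of at least $3m+3$ on $\kappa$, the worst-case numbers of breakpoints and local maxima are therefore $\Theta(N^{m+1})$. The heights of the maxima can also encode graph problems. Deciding whether a given profit is attainable is W[1]-hard in $m$. For fixed $m\ge1$, lowering the running time exponent from $m+O(1)$ to less than $2(m+1)/3$ would beat Williams' Max-Cut algorithm.

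**Keywords** Standard pooling problem · Parametric optimization · Local optima · Lower bounds · Parameterized complexity

## 1 Introduction

The standard pooling problem asks for the most profitable way to blend feeds into products when some streams must first be mixed in a common tank. It models blending in refining, mining and other process industries [4]. Haverly [7] showed that a single pool and a single quality already give rise to local optima that are not global.

Later work located the difficulty in the network structure. Hardness results cover one pool with many qualities [1] and one quality with many pools [6]. Polynomial cases include one pool with a bounded number of qualities [1], inputs or outputs [4]. These polynomial cases allow capacities but exclude *directs*, i.e. feeds that bypass the pool. Letsios et al. [8] survey the area.

Baltean-Lugojan and Misener [2] admit directs and remove the capacities instead. For one pool, one quality and fixed demands, they describe the optimal profit $f^*(p)$ at each pool concentration $p$ and maximize it between consecutive breakpoints. They note that four outputs can produce two local maxima [2, Proposition 4.3]. They also predict that availability bounds create further breakpoints and lead to NP-hardness [2, Remarks 3.3.10 and 4.6], but give neither a count nor a reduction. This leaves open how far their method extends. A single scarce feed might be harmless, or it might already create exponentially many pieces.

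This paper shows that each restored inequality costs one power of the network size. With $m$ inequalities and $N$ arcs, the results are as follows.

- For fixed $m$, $f^*$ can have $\Omega(N^{m+1})$ breakpoints and local maxima. This holds with two inputs, at most three arcs per output and at most $3m+3$ distinct feed concentrations (Theorem 4.5 and Corollary 4.6).
- For fixed $m$, this order is optimal when the number of distinct concentrations is bounded. In general, both counts are $O(N^{m+3})$ (Theorem 3.3).
- Algorithms that avoid listing the pieces face a similar obstacle, by reductions from Clique and Max-Cut (Corollary 5.3).

The closest earlier construction is that of Rörig, Witte and Ziegler [12]. They nest alternately tilted hyperplanes to obtain $d$-dimensional zonotopes with $n$ zones whose planar sections have $\Theta(n^{d-1})$ vertices. We borrow their nesting. Their count, like Murty's exponential bound for parametric linear programming [10], concerns the vertices of a convex polygon and does not by itself yield local optima. We choose weights so that the edges of the polygon touch one parabola, and then subtract that parabola. The link between repeated folding and the parabola is familiar from Yarotsky [15], and obtaining hardness from a single concave square goes back to Pardalos and Vavasis [11]. Folding has also been used for parametric quadratic programs [9]. Our additions are the realization in a one-pool network with only one capacity constraint per fold, the matching upper bound, and the control of the heights of the maxima without further constraints.

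Section 2 states the model and expresses $f^*$ through shadow prices. Section 3 bounds the number of pieces, Section 4 constructs the matching networks, and Section 5 prescribes the heights of their maxima. Section 6 lists limitations and open questions.

## 2 One-pool $p$-formulation and assumptions

Table 1 gives the notation, which follows [2] where possible. An I+H-1-J instance has $I$ inputs, $H$ directs, one pool and $J$ outputs. A feed may be both an input and a direct.

Table 1: Notation

| Type | Notation | Description |
|---|---|---|
| Sets | $T_X,\ T_Y,\ T_Z$ | Inputs; outputs joined to the pool; direct arcs $(i,j)$ |
| Variables | $x_i,\ y_j,\ z_{i,j}$ | Input, pool-to-output and direct flows |
| | $p$ | Pool concentration |
| Parameters | $C_i,\ \gamma_i$ | Concentration and unit cost of feed $i$ |
| | $D_j,\ d_j,\ [P_j^L,P_j^U]$ | Demand, unit revenue and quality window of output $j$ |
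| Sizes | $N,\ m$ | Numbers of arcs and capacity constraints |
| | $\kappa$ | Number of distinct feed concentrations |

$$
\begin{aligned}
\max\quad&\sum_j d_jD_j-\sum_{i\in T_X}\gamma_ix_i-\sum_{(i,j)\in T_Z}\gamma_iz_{i,j}\\
\text{(Demand)}\quad&y_j+\textstyle\sum_i z_{i,j}=D_j&&\forall j\\
\text{(Quality)}\quad&P_j^LD_j\le py_j+\textstyle\sum_iC_iz_{i,j}\le P_j^UD_j&&\forall j\\
\text{(Balance)}\quad&\textstyle\sum_ix_i=\sum_jy_j,\qquad\sum_iC_ix_i=p\sum_jy_j\\
\text{(Capacity)}\quad&\pm\varphi_t\le A_t&&t=1,\dots,m\\
&x,y,z\ge0,\qquad y_j=0\ \text{ for } j\notin T_Y.
\end{aligned}\tag{P-2.1}
$$

**Assumption 2.1** The demands $D_j>0$ are fixed and no node is isolated. Each capacity constraint has one specified sign, and $\varphi_t$ is the total flow leaving one feed or the pool. The concentration $p$ ranges between the smallest and largest input concentrations.

The case $m=0$ is the model of [2, Section 4].

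**Definition 2.2** (*Profit function and breakpoints*) Let $f^*(p)$ be the optimal value of Problem P-2.1 at fixed $p$, or $-\infty$ if that linear program is infeasible. A **breakpoint** is a value of $p$ with no neighbourhood on which $f^*$ is a single rational function or identically $-\infty$. In counting local maxima, only finite values are considered, and an interval on which $f^*$ is constant counts once.

**Remark 2.3** The feasible set of Problem P-2.1 is compact, so $f^*$ is upper semicontinuous. An optimal flow at a local maximum of $f^*$ is a local optimum of Problem P-2.1.

Our constructions use negative data for convenience. An increasing affine change of the concentration axis moves all concentrations and windows into $[0,1]$. Adding one constant to every $\gamma_i$ and $d_j$ makes them positive without changing the profit.

We now attach multipliers $\lambda\in\mathbb R^m_{\ge0}$ to the capacity constraints. The *price* of feed $i$ is $\gamma_i$ plus the terms $\pm\lambda_t$ of the constraints on that feed. The pool price $\mu(p,\lambda)$ is the least price of a unit blend of inputs with concentration $p$, plus the terms $\pm\lambda_t$ of the constraints on the pool.

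The *sources* of an output are the nodes joined to it. Let $c_j(p,\mu,\lambda)$ be the least price of a unit blend of the sources of $j$ that meets its window, when the pool has concentration $p$ and price $\mu$. Put $c_j=+\infty$ if no such blend exists, and define

$$\mathcal L(p,\mu,\lambda)=\sum_{t=1}^mA_t\lambda_t+\sum_jD_j\bigl(d_j-c_j(p,\mu,\lambda)\bigr).$$

**Lemma 2.4** (*Price representation*) $f^*(p)=\inf_{\lambda\ge0}\mathcal L(p,\mu(p,\lambda),\lambda)$.

*Proof* Fix $p$. The constraints other than the capacities define a bounded polytope. If it is empty, some $c_j$ is infinite and both sides are $-\infty$. Otherwise, apply linear programming duality to the capacity constraints. In the Lagrangian subproblem, every unit leaving the pool is best produced at price $\mu(p,\lambda)$, and the outputs then decouple. $\square$

## 3 Instance I+H-1-J with $m$ Capacities: Upper Bound

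This section fixes $m$, and its $O(\cdot)$ constants depend only on $m$. Definition 3.1 introduces $O(N)$ hyperplanes in price space, and Lemma 3.2 shows that they determine the formula for $\mathcal L$. Theorem 3.3 follows the vertices of their arrangement as $p$ varies.

Call a feed *limited* if it occurs in a capacity constraint, and *free* otherwise. View each feed, and the pool, as a point (concentration, price). At each node, only the vertices of the lower convex hull of its free feeds need to be kept. Any other free feed can be replaced by a blend of these at no greater cost. The remaining free feeds of a node form a convex *chain* with at most $\kappa$ vertices. The pool and the limited feeds are called *movable*.

Cut the range of $p$ at all feed concentrations and quality bounds. This leaves $O(N)$ open *initial intervals*.

Consider the pairs $\rho$ of inputs with distinct concentrations that either contain a limited input or are consecutive on the pool's chain. There are $O(\kappa)$ such pairs. Interpolating their prices at $p$, and adding the pool's multiplier terms, gives functions $\mu_\rho(p,\lambda)$. On an initial interval, $\mu(p,\lambda)$ is the minimum of $\mu_\rho$ over the pairs whose concentrations straddle $p$. Since $\mathcal L$ is non-increasing in $\mu$,

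$$f^*(p)=\inf_{\pi\in\Omega(p)}\mathcal L(p,\pi),\qquad \Omega(p)=\{\pi=(\mu,\lambda):\lambda\ge0,\ \mu\le\mu_\rho(p,\lambda)\text{ for all straddling }\rho\}.\tag{1}$$

Whether some $c_j$ is infinite depends only on the initial interval. We discard the intervals where this happens.

**Definition 3.1** (*Tests*) The **tests** are the following functions of $(p,\pi)$:

- the multipliers $\lambda_t$ and the **pool tests** $\mu-\mu_\rho$;
- for each output, the price difference of any two of its sources, at least one of them movable;
- for each output, the orientation determinant of any three of its sources, where either at least two are movable, or one is movable and the other two are consecutive on the chain.

There are $O(N)$ tests. Each is affine in $\pi$, with coefficients affine in $p$.

**Lemma 3.2** (*Signs determine the formula*) Fix an initial interval and the signs of all tests. On the corresponding set of $(p,\pi)$, the function $\mathcal L$ is given by one expression that is affine in $\pi$. Its coefficients are rational functions of $p$ of degree $O(\kappa)$.

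*Proof* Fix an output. If all its sources have the same concentration, the price differences identify a cheapest one. Otherwise, take two sources with distinct concentrations. The signs decide whether all other sources lie on or above the line through them:

- If both are free, they must be consecutive, and only the movable sources need checking.
- If exactly one is free, convexity of the chain reduces the check to its neighbours on the chain and the movable sources.
- If both are movable, every relevant orientation is a test.

The signs thus determine the segments of the lower hull and the signs of their slopes. This locates a minimum of the hull over the window, either at one source or at a blend of two sources that meets a quality bound. The price of that blend is affine in $\pi$. It depends on $p$ only when the pool is blended with a direct $i$, and then it has denominator $p-C_i$ and a numerator affine in $p$. At most $\kappa$ such denominators occur in the sum over the outputs. $\square$

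**Theorem 3.3** (*Number of monotone pieces*) For fixed $m$, the range of $p$ can be cut at $O(\kappa^2N^{m+1})$ points so that, between consecutive cuts, $f^*$ is identically $-\infty$ or a monotone rational function of degree $O(\kappa)$.

*Proof* A *basis* $S$ is a set of $m+1$ tests that contains a pool test and whose linear parts in $\pi$ form a matrix with determinant not identically zero in $p$. There are $O(\kappa N^m)$ bases. Where the determinant is non-zero, the tests in $S$ vanish at a unique point $\pi_S(p)$. The *directions* of $S$ are the columns of the inverse matrix and their negatives. The point and the directions are rational in $p$ of degree $O(1)$.

*The cuts.* For a given $S$, refine the initial intervals at the isolated zeros of the determinant, of every test evaluated at $\pi_S(p)$, and of the linear part of every test evaluated on every direction of $S$. This produces $O(N)$ intervals. On each of them, the test signs are constant at $\pi_S(p)$, and also after an infinitesimal step in any given direction of $S$.

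By Lemma 3.2, the value $\mathcal L(p,\pi_S(p))$ and the one-sided derivatives of $\mathcal L(p,\cdot)$ along these directions are therefore rational of degree $O(\kappa)$ on each interval. Cut again at the isolated zeros of these derivatives and of $\frac{d}{dp}\mathcal L(p,\pi_S(p))$. Each basis contributes $O(\kappa N)$ cuts, which gives the stated total.

*Existence of an optimal basis.* Let $Z$ be an open interval between consecutive cuts, and suppose that $f^*(p)$ is finite at some $p\in Z$. The function $\mathcal L(p,\cdot)$ is convex and is affine on each cell of the arrangement of tests. The set $\Omega(p)$ is a union of cells and contains no line.

The infimum in Eq. (1) is thus attained. By raising $\mu$, we may assume that a pool test vanishes at the minimizer. The function is constant on the relatively open cell containing the minimizer, and the closure of that cell has a vertex. This vertex is optimal and equals $\pi_S(p)$ for some basis $S$.

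*Persistence.* A vertex $\pi_S(p)\in\Omega(p)$ is optimal exactly when the derivative is non-negative along every edge of the arrangement that leaves it within $\Omega(p)$. Each such edge follows a direction of some basis $S'$ with $\pi_{S'}(p)=\pi_S(p)$. To see this, take $m$ independent tests defining the line of the edge, and a pool test from $S$. If the pool test does not vanish on the line, add it. Otherwise, choose the $m$ tests to include it, and add a test from $S$ that does not vanish on the line.

By the choice of cuts, none of the following changes within $Z$: whether $\pi_S\in\Omega$, whether all tests of $S'$ vanish at $\pi_S$, whether a direction of $S'$ points into $\Omega$, and the sign of the derivative along that direction. Hence $\pi_S$ is optimal throughout $Z$. There, $f^*(p)=\mathcal L(p,\pi_S(p))$, which is rational and monotone. $\square$

**Corollary 3.4** (*Time complexity*) For fixed $m$ and rational data, whether a given profit is attainable can be decided in time $N^m$ times a polynomial in the input length. The degree of this polynomial does not depend on $m$.

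*Proof* Monotonicity and upper semicontinuity place a maximum of $f^*$ at a cut. The cuts of each basis are real algebraic numbers of degree $O(\kappa)$ and can be listed in polynomial time. At each cut $p$, solve the linear program over $\mathbb Q(p)$. By Beling [3], this takes time polynomial in its encoding length and in the degree of that field. $\square$

## 4 Instance 2+H-1-J with $m$ Capacities: Lower Bound

This section builds networks that attain the exponent $m+1$. Section 4.1 shows that outputs can impose a prescribed convex function on the prices. Section 4.2 chooses this function so that each price zigzags as the preceding price varies. Section 4.3 counts the resulting maxima. Throughout, $\|\cdot\|$ is the maximum norm.

### 4.1 Network Analysis (Outputs as Hinges)

**Definition 4.1** (*Sharp hinge sums*) A **hinge** in $\xi=(\xi_0,\dots,\xi_m)$ is a function $\max\{0,\ell(\xi)\}$, where $\ell$ is a rational affine function of one or two coordinates. In the second case, the two coefficients must differ in absolute value, and the linear part of $\ell$ up to scaling is the hinge's **normal**. A **hinge sum** $G$ is a rational affine function plus finitely many hinges.

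The sum is **$(\sigma,B)$-sharp** on $[0,n]$, for $\sigma>0$ and an integer $B$, if every $u\in[0,n]$ has a point $\xi(u)$ with $\xi_0(u)=u$ and $\|\xi(u)\|\le B$ such that

$$G(\xi)\ge G(\xi(u))+\sigma\|\xi-\xi(u)\|\qquad\text{whenever }\xi_0=u.\tag{2}$$

**Lemma 4.2** (*Realization*) Let $G$ be a hinge sum with $R$ hinges and $q$ distinct normals that is $(\sigma,B)$-sharp on $[0,n]$. For every $\varepsilon>0$, there are $\eta>0$ and an instance in which $p$ ranges over $[0,\eta n]$ and

$$\bigl|f^*(\eta u)-\bigl(G(\xi(u))-u^2\bigr)\bigr|\le\varepsilon\qquad\forall u\in[0,n].\tag{3}$$

The instance has two inputs, $R+2$ outputs with at most three sources each, and $\kappa\le q+m+3$. Its only capacity constraints are upper bounds on $m$ directs.

Suppose also that $m,n,R,B,1/\sigma,1/\varepsilon\le2^b$ and that the coefficients of $G$ are $b$-bit integers over a common $b$-bit denominator. Then the instance has $O(b)$-bit data and can be built in time $(R+m+1)\,b^{O(1)}$.

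*Proof* **Sources.** Give the two inputs the (concentration, cost) pairs $(0,0)$ and $(\eta n,n)$, where $\eta n\le1$. At $p=\eta u$, the pool has price $\xi_0=u$. Call it source $0$.

For $t=1,\dots,m$, source $t$ is a direct with concentration $t$, cost $-B$ and an availability $A_t$ chosen below. Its price $\xi_t=\lambda_t-B$ ranges over $[-B,\infty)$. Thus source $t$ has concentration $t$ for every $t$, except that the pool has concentration $p$ instead of $0$. We first ignore this difference and write $c_j^0$ for the resulting unit costs.

**Hinge outputs.** Each hinge receives one output and one *private* free direct, of some cost $c$, that serves only this output. There are three types, with $0<\alpha<1$.

| Type | Other sources | Private concentration | Window | Unit cost $c_j^0(\xi)$ |
|---|---|---|---|---|
| (i) | $s$ | $s$ | $[s,s+1]$ | $\min\{\xi_s,\ c\}$ |
| (ii) | $s,t$ | $\alpha s+(1-\alpha)t$ | $\{\alpha s+(1-\alpha)t\}$ | $\min\{\alpha\xi_s+(1-\alpha)\xi_t,\ c\}$ |
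| (iii) | $s,t$ | $(s-\alpha t)/(1-\alpha)$ | $\{s\}$ | $\min\{\xi_s,\ \alpha\xi_t+(1-\alpha)c\}$ |

In each type, the admissible unit blends form a segment. The two entries $v,v'$ of the minimum are the prices of its endpoints.

The affine function of every hinge can be written as $\ell=\pm D_j(v-v')$ with $D_j>0$. Use type (i) for one variable and type (ii) for two coefficients of equal sign. Use type (iii) for opposite signs, with $s$ indexing the coefficient of larger absolute value. Take $D_j$ as the demand. The function $\max\{0,\ell\}+D_j\min\{v,v'\}$ is affine, so

$$G(\xi)=\sum_{t=0}^mA_t\xi_t-\sum_{j=1}^RD_jc_j^0(\xi)+\text{constant}\tag{4}$$

for suitable $A_0,\dots,A_m$. This defines the availabilities $A_1,\dots,A_m$. They are positive, because every $c_j^0$ is non-decreasing, while Eq. (2) makes $G$ tend to $+\infty$ as $\xi_t\to+\infty$.

**The parabola.** Add an output with demand $1$ and window $\{-1\}$. It is served by the pool and by a free direct with concentration $-2$ and cost $c=-2/\eta-8/\eta^2$. The pool's share is $1/(2+p)$, so the exact contribution of this output to $\mathcal L$ is a constant plus

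$$-\frac{8}{\eta^2(2+p)}=-\frac4{\eta^2}+\frac{2u}\eta-u^2+\frac{\eta u^3}{2+p}.$$

Add a last output served by the pool alone, with window $[0,1]$ and demand $2/\eta-A_0$. This demand is positive for small $\eta$. Up to a constant, the two outputs together contribute $A_0u-u^2+\eta u^3/(2+p)$. Set all revenues to zero except that of the unit-demand output, which is chosen to match the constant in Eq. (4).

**The error.** Now restore the pool's true concentration at the hinge outputs. Type (i) is unaffected. Consider an output of type (ii) or (iii) that is joined to the pool, and let $p$ be small. Only the endpoint that uses the pool changes. Its pool share is multiplied by $C/(C-p)$, and a partner of concentration $C\ne0$ makes up the difference. The partner is the limited direct in type (ii) and the private direct in type (iii).

Hence there is a constant $K$ such that, for all sufficiently small $\eta$,

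$$\bigl|\mathcal L-(G(\xi)-u^2)\bigr|\le K\eta\,(1+\|\xi\|).$$

Choose $\eta$ so that also $K\eta\le\min\{\sigma,\varepsilon/(1+B)\}$. Evaluating Lemma 2.4 at $\xi(u)$ gives the upper estimate in Eq. (3). For any admissible $\xi$, Eq. (2) gives

$$\mathcal L\ge G(\xi(u))-u^2+(\sigma-K\eta)\|\xi-\xi(u)\|-K\eta(1+B),$$

which is the lower estimate.

Finally, the data of a hinge output arise from a constant number of operations on the coefficients of its hinge. The coefficients in Eq. (4) are signed sums of coefficients of $G$. We can therefore take $K$ and $1/\eta$ to be integers of size $2^{O(b)}$, and the size and time claims follow. $\square$

### 4.2 Price Analysis (Folding)

Fix $n\ge2$ and call $0,\dots,n-1$ the *digits*. For $u\in\mathbb R$, put $\tau(u)=(-1)^a(u-a)$, where $a$ is a digit nearest to $u$. Ties give the same value, and $\tau$ is $1$-Lipschitz with $\tau(0)=0$.

Let $g_k(u)=2ku-k^2=u^2-(u-k)^2$ be the tangent to the parabola at $k$. Let $F$ be the maximum of $g_k$ over the digits, so that $F(u)=u^2-\tau(u)^2$. Let $F_{\rm odd}$ and $F_{\rm even}$ be the maxima of $g_k$ over the odd and the even $k\in\{-1,\dots,n\}$. Define

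$$\Phi(u,v)=\tfrac12\bigl(F_{\rm odd}(u-v)+F_{\rm even}(u+v)+1\bigr).$$

**Lemma 4.3** (*One fold*) For all real $u,v$, we have $\Phi(u,v)\ge F(u)+|v-\tau(u)|$, with equality at $v=\tau(u)$.

*Proof* Let $a$ be a digit nearest to $u$, and suppose that $a$ is even. Using the tangents at $a\pm1$ and at $a$ gives

$$F_{\rm odd}(u-v)\ge g_a(u-v)-1+2|u-v-a|,\qquad F_{\rm even}(u+v)\ge g_a(u+v).$$

Adding these yields the inequality.

At $v=u-a$, the first argument is $a$, whose nearest odd indices are $a\pm1$. The second argument is $a+2(u-a)$, and $a$ is an even index nearest to it. This is clear when $|u-a|\le1/2$. Otherwise $a$ is an extreme digit, and no further even index exists on the side of $u$. Both estimates are therefore tight.

For odd $a$, exchange the parities and replace $v$ by $-v$. $\square$

Now fix an integer $\Lambda\ge4n$ and chain $m$ folds together:

$$G_0(\xi)=\sum_{t=0}^m\Lambda^{-2t}\Psi_t(\xi),\qquad\Psi_t(\xi)=\Phi(\xi_t,\xi_{t+1}/\Lambda)\ \ (t<m),\qquad\Psi_m(\xi)=F(\xi_m).$$

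The functions $F_{\rm odd}$ and $F_{\rm even}$ have $n$ kinks in total, and $F$ has $n-1$. Hence $G_0$ is a hinge sum with $(m+1)n-1$ hinges and $2m$ normals. Put

$$\xi_0(u)=u,\qquad\xi_{t+1}(u)=\Lambda\,\tau(\xi_t(u)),\qquad\theta(u)=\tau(\xi_m(u)).$$

**Proposition 4.4** (*A chain of folds*)

(i) With these points $\xi(u)$, the sum $G_0$ is $(\tfrac12\Lambda^{-3m},\,n\Lambda^m)$-sharp on $[0,n]$, and
$$G_0(\xi(u))-u^2=-\Lambda^{-2m}\theta(u)^2.\tag{5}$$

(ii) Each digit vector $a=(a_0,\dots,a_m)$ has a closed interval $\mathcal I_a$ with midpoint $u_a\in[0,n]$, such that $\theta(u_a)=0$, $\|\xi(u_a)-a\|\le n/\Lambda$, and $|\theta|=1/2$ at both endpoints. These intervals have disjoint interiors.

(iii) If each $a_t$ is a digit nearest to $\xi_t(u)$, then $\|\xi(u)-\xi(u_a)\|=|\theta(u)|$.

*Proof* (i) At $\xi=\xi(u)$, Lemma 4.3 gives $\Psi_t=F(\xi_t)=\xi_t^2-\Lambda^{-2}\xi_{t+1}^2$ for $t<m$. The sum telescopes to Eq. (5). The bound on $\|\xi(u)\|$ follows from $|\tau(v)|\le|v|$.

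For sharpness, define $V_m=F$ and $V_t(v)=F(v)+\Lambda^{-2}V_{t+1}(\Lambda\tau(v))$, so that $V_0(u)=G_0(\xi(u))$. Since $F$ is $(2n-2)$-Lipschitz, induction shows that every $V_t$ is $2n$-Lipschitz.

Take any $\xi$ with $\xi_0=u$, and let $e_t=|\xi_{t+1}/\Lambda-\tau(\xi_t)|$. Lemma 4.3 yields

$$\Psi_t(\xi)+\Lambda^{-2}V_{t+1}(\xi_{t+1})\ge V_t(\xi_t)+(1-2n/\Lambda)e_t\ge V_t(\xi_t)+e_t/2.$$

Applying this for $t=m-1,\dots,0$ gives $G_0(\xi)\ge V_0(u)+\frac12\Lambda^{-2m}\sum_te_t$. Moreover,

$$|\xi_{t+1}-\xi_{t+1}(u)|\le\Lambda e_t+\Lambda|\xi_t-\xi_t(u)|,$$

so $\|\xi-\xi(u)\|\le\Lambda^m\sum_te_t$. This proves Eq. (2).

(ii) For $|h|\le1/2$, start from $\xi_m=a_m+h$ and compute backwards

$$\xi_t=a_t+(-1)^{a_t}\xi_{t+1}/\Lambda.\tag{6}$$

Inductively, $|\xi_t|\le n$ for all $t$, and $|\xi_t-a_t|\le n/\Lambda\le1/4$ for $t<m$. Thus $a_t$ is a nearest digit to $\xi_t$, the resulting vector equals $\xi(\xi_0)$, and $|\theta(\xi_0)|=|h|$.

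The coordinate $\xi_0$ is a non-constant affine function of $h$. Let $\mathcal I_a$ be its range. For $|h|<1/2$ the nearest digits are unique, so the interiors are disjoint. At $h=0$, all coordinates are non-negative, because Eq. (6) subtracts only when $a_t\ge1$.

(iii) Both vectors satisfy Eq. (6), and their last coordinates differ by $|\theta(u)|$. Each backward step divides the difference by $\Lambda$. $\square$

### 4.3 Local Optima and Breakpoints

**Theorem 4.5** (*Many local optima*) For all $m\ge0$ and $n\ge2$, Problem P-2.1 has an instance with the following properties.

(a) It has two inputs and $(m+1)n+1$ outputs with at most three sources each. It has $\kappa\le3m+3$ and data of $O((m+1)\log n)$ bits.

(b) Its only capacity constraints are upper availability bounds on $m$ directs.

(c) Every pool concentration in its range is feasible. The function $f^*$ has $n^{m+1}$ local maxima of positive profit, and it takes a negative value between any two of them.

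*Proof* Take $\Lambda=4n$ and apply Lemma 4.2 to $G_0+\Lambda^{-2m}/8$ with $\varepsilon=\Lambda^{-2m}/16$. This gives (a) and (b). By Eq. (5),

$$\bigl|\Lambda^{2m}f^*(\eta u)-\bigl(\tfrac18-\theta(u)^2\bigr)\bigr|\le\tfrac1{16}\qquad\forall u\in[0,n].$$

The profit is therefore finite everywhere, positive at every $u_a$, and negative at every endpoint of $\mathcal I_a$ that lies in $[0,n]$. By upper semicontinuity, it attains a maximum on $\mathcal I_a\cap[0,n]$. This maximum is positive, so it lies in the interior of $\mathcal I_a$ and is a local maximum of $f^*$. An endpoint separates any two of these $n^{m+1}$ maxima. $\square$

**Corollary 4.6** (*Exact order of growth*) Fix $m\ge0$ and $\kappa_0\ge3m+3$. Among instances with at most $N$ arcs and $\kappa\le\kappa_0$, the largest number of breakpoints and the largest number of local maxima of $f^*$ are both $\Theta(N^{m+1})$. Without a bound on $\kappa$, both are $\Omega(N^{m+1})$ and $O(N^{m+3})$.

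*Proof* Theorem 3.3 and $\kappa\le N$ give the upper bounds. The instances of Theorem 4.5 have $O(n)$ arcs and at least $n^{m+1}$ local maxima. Between consecutive breakpoints, their profit is a single rational function, whose degree is bounded by Theorem 3.3. It changes sign only a bounded number of times there, so there are $\Omega(n^{m+1})$ breakpoints. $\square$

We close with the numerical example $m=1$, $n=2$, $\Lambda=8$. Here

$$G_0(u,\xi_1)=|u-\xi_1/8|+2\max\{0,\,u+\xi_1/8-1\}+\tfrac1{32}\max\{0,\,\xi_1-\tfrac12\}.$$

The three hinges become outputs of types (iii), (ii) and (i), with demands $2$, $9/4$ and $1/32$. They compete for $A_1=13/32$ units of the limited direct. As $u$ runs from $0$ to $1$, the price $\xi_1(u)$ rises from $0$ to $4$ and returns to $0$. The single kink of the third output is crossed twice, and

$$G_0(\xi(u))=\max\{0,\ \tfrac14u-\tfrac1{64},\ \tfrac74u-\tfrac{49}{64},\ 2u-1\}.$$

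Subtracting $u^2$ leaves four maxima, at $u=0,\ 1/8,\ 7/8$ and $1$.

## 5 Instance 2+H-1-J with $m$ Capacities: Prescribed Heights

A large number of maxima does not by itself make the best one hard to find. Theorem 5.2 adjusts their heights using further outputs but no further capacity constraints. Corollary 5.3 then encodes two graph problems in these heights.

**Definition 5.1** (*Scores*) Let $m,E\ge1$. A **score** with $E$ terms and coefficient bound $Q$ is a function on digit vectors of the form

$$w(a)=\sum_{e=1}^Ew_e(\alpha_ea_{s_e}+\beta_ea_{t_e}).$$

Here $s_e\ne t_e$, the coefficients are integers with $Q\ge\alpha_e>\beta_e\ge0$, and each $w_e$ is a table of zeros and ones indexed by the integers in $[-2Qn,2Qn]$.

**Theorem 5.2** (*Heights from a score*) For every score $w$, there are $\delta,\eta>0$ and an instance such that

$$\bigl|f^*(\eta u_a)/\delta-w(a)\bigr|\le\tfrac14\quad\forall a,\qquad\max_pf^*(p)/\delta\le\max_aw(a)+\tfrac14,$$

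where the points $u_a$ are those of Proposition 4.4 for a suitable $\Lambda$. The instance has two inputs and at most three sources per output. Its only capacity constraints are upper bounds on $m$ directs. It has $N=O((m+EQ)n)$ arcs and data of $b=O(m\log(EQn))$ bits, and it can be built in time $(m+EQ)n\,b^{O(1)}$.

*Proof* Let $U$ and $U_e$ interpolate $k^2$ and $k^2+w_e(k)$ linearly between the integers $|k|\le2Qn$, continuing their outermost pieces. Their second differences are non-negative, so both are convex. Their slopes are at most $4Qn$ in absolute value. Put

$$G_1=\sum_e\Bigl(U_e(\alpha_e\xi_{s_e}+\beta_e\xi_{t_e})+U(\alpha_e\xi_{s_e}-\beta_e\xi_{t_e})-2\alpha_e^2\Psi_{s_e}-2\beta_e^2\Psi_{t_e}\Bigr).$$

Let $\Gamma$ be the same expression with each $\Psi_t$ replaced by $F(\xi_t)$. Lemma 4.3 gives $G_1(\xi(u))=\Gamma(\xi(u))$. At a digit vector the squares cancel, so $\Gamma(a)=w(a)$.

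Every $\Psi_t$ is $4n$-Lipschitz, whatever the value of $\Lambda\ge4n$. Hence $G_1$ and $\Gamma$ are $M$-Lipschitz with $M=32EQ^2n$. Choose

$$\Lambda=16Mn,\qquad\delta=\frac{\Lambda^{-3m}}{4M},\qquad G=G_0+\delta G_1.$$

The coefficient of $\Psi_t$ in $G$ is at least $\Lambda^{-2m}-2\delta EQ^2>0$. The negative terms of $G_1$ are thus absorbed, and $G$ is a hinge sum with at most $(m+1)n+8EQn$ hinges. By Proposition 4.4(i) and the Lipschitz bound, $G$ is $(\frac14\Lambda^{-3m},n\Lambda^m)$-sharp with the same points $\xi(u)$. Furthermore,

$$\bigl(G(\xi(u))-u^2\bigr)/\delta=\Gamma(\xi(u))-4M\Lambda^m\theta(u)^2.\tag{7}$$

At $u=u_a$, the right side is within $Mn/\Lambda=1/16$ of $w(a)$. For an arbitrary $u$, choose $a$ as in Proposition 4.4(iii). The right side of Eq. (7) is then at most

$$w(a)+\tfrac1{16}+M|\theta(u)|-4M\Lambda^m\theta(u)^2\ \le\ w(a)+\tfrac1{16}+\frac M{16\Lambda^m}\ \le\ w(a)+\tfrac18.$$

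Lemma 4.2 with $\varepsilon=\delta/8$ completes the proof. $\square$

**Corollary 5.3** (*Barriers to faster algorithms*) Consider deciding whether Problem P-2.1 attains a given profit, for instances with two inputs and at most three sources per output.

(i) The problem is W[1]-hard with parameter $m$, and NP-hard when $m$ is unrestricted.

(ii) Fix $m\ge1$ and $\chi\ge1$. If instances with $b$-bit data can be decided in time $N^\chi b^{O(1)}$, then Max-Cut on $\nu$ vertices can be solved in time $2^{\chi\nu/(m+1)+O(\sqrt\nu)}$.

*Proof* By Theorem 5.2, a score reaches an integer $k$ exactly when the profit reaches $\delta(k-\frac12)$.

(i) Identify the vertices of a graph with the $n$ digits. For each $s<t$, the number $na_s+a_t$ determines both $a_s$ and $a_t$, so one term can record whether they are adjacent. The score reaches $\binom{m+1}2$ exactly when the graph has a clique of size $m+1$. This is a polynomial-time reduction from Clique, which is NP-hard and W[1]-hard in the clique size [5].

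(ii) We store bits as residues, a device used by Stockmeyer and Meyer [13]. Put $g=\lceil\sqrt\nu\,\rceil$ and $r=\lceil\nu/(g(m+1))\rceil$. Split the vertices into $(m+1)r$ groups of size at most $g$, and assign $r$ groups to each coordinate $a_t$. Give every group its own prime in $[2^g,2^{g+1}]$. There are enough such primes for large $\nu$.

Let $n=2^{(g+1)r}$. For a group with coordinate $a_t$ and prime $q$, the lowest $g$ bits of $a_t\bmod q$ specify the sides of its vertices. Every digit vector describes a cut, and by the Chinese remainder theorem every cut occurs.

If both ends of an edge belong to one coordinate $a_s$, whether the edge is cut is a function of $a_s$. Suppose instead that they belong to different coordinates $a_s$ and $a_t$, with primes $q$ and $q'$ respectively. The number $q'a_s+qa_t$ determines both $a_s\bmod q$ and $a_t\bmod q'$, and hence whether the edge is cut.

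The cut size is therefore a score with $E\le\nu^2$ and $Q=2^{g+1}$. Theorem 5.2 gives $N=2^{\nu/(m+1)+O(\sqrt\nu)}$ and $b=O(\nu)$. Trying every threshold $k\le\nu^2$ solves Max-Cut in the stated time. $\square$

**Remark 5.4** (*Room for improvement*) Williams [14] solves Max-Cut in time $2^{(\omega/3+o(1))\nu}$, where $\omega\ge2$ is the matrix multiplication exponent. We know of no better exponent for general graphs. Corollary 3.4 has exponent $m+O(1)$. An exponent $\chi<\omega(m+1)/3$, for even one fixed $m\ge1$, would improve on Williams' bound. In particular, $\chi<2(m+1)/3$ would do so whatever the value of $\omega$.

## 6 Concluding remarks

This paper quantifies how the piecewise structure of [2] responds to capacities. With one pool, one quality and fixed demands, any fixed number of capacity constraints leaves polynomially many pieces, but the exponent grows by one per constraint. When the number of distinct feed concentrations is bounded, by a constant of at least $3m+3$, the exponent is exactly $m+1$. One scarce direct already allows quadratically many local optima. These counts are unconditional and apply to every method that lists the pieces or the local maxima of $f^*$. Section 5 gives conditional evidence against other methods.

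The constructions use exact quality specifications, and their profits oscillate by very little relative to turnover. They therefore do not rule out good approximations at the precision of plant data. Three questions remain open. Can the factor $\kappa^2$ in Theorem 3.3 be removed? Is the exponent $m+1$ attained when only inputs and the pool are limited? Can the optimal profit be found with an exponent of $cm+O(1)$ for some $c<1$?

## References

1. Alfaki, M., Haugland, D.: Strong formulations for the pooling problem. J. Glob. Optim. **56**(3), 897–916 (2013)
2. Baltean-Lugojan, R., Misener, R.: Piecewise parametric structure in the pooling problem: from sparse strongly-polynomial solutions to NP-hardness. J. Glob. Optim. **71**, 655–690 (2018). Statement numbers refer to the preprint of February 4, 2017
3. Beling, P.A.: Exact algorithms for linear programming over algebraic extensions. Algorithmica **31**(4), 459–478 (2001)
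4. Boland, N., Kalinowski, T., Rigterink, F.: A polynomially solvable case of the pooling problem. J. Glob. Optim. **67**(3), 621–630 (2017)
5. Downey, R.G., Fellows, M.R.: Fixed-parameter tractability and completeness II: On completeness for W[1]. Theor. Comput. Sci. **141**, 109–131 (1995)
6. Haugland, D.: The computational complexity of the pooling problem. J. Glob. Optim. **64**(2), 199–215 (2016)
7. Haverly, C.A.: Studies of the behavior of recursion for the pooling problem. ACM SIGMAP Bull. **25**, 19–28 (1978)
8. Letsios, D., Baltean-Lugojan, R., Ceccon, F., Mistry, M., Wiebe, J., Misener, R.: Approximation algorithms for process systems engineering. arXiv:1909.12328 (2019)
9. Li, X., Liu, K., You, K.: APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs. arXiv:2606.03862 (2026)
10. Murty, K.G.: Computational complexity of parametric linear programming. Math. Program. **19**, 213–219 (1980)
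11. Pardalos, P.M., Vavasis, S.A.: Quadratic programming with one negative eigenvalue is NP-hard. J. Glob. Optim. **1**, 15–22 (1991)
12. Rörig, T., Witte, N., Ziegler, G.M.: Zonotopes with large 2D-cuts. Discrete Comput. Geom. **42**, 527–541 (2009). arXiv:0710.3116
13. Stockmeyer, L.J., Meyer, A.R.: Word problems requiring exponential time. In: Proc. 5th ACM Symposium on Theory of Computing, pp. 1–9 (1973)
14. Williams, R.: A new algorithm for optimal 2-constraint satisfaction and its implications. Theor. Comput. Sci. **348**, 357–365 (2005)
15. Yarotsky, D.: Error bounds for approximations with deep ReLU networks. Neural Netw. **94**, 103–114 (2017)
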